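# Finding a Second Facet with the Reverse Polar Cut Generating Linear Program Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reverse Polar Cut Generating Linear Program (RP-CGLP) of Serra (2020) separates a fractional solution $\bar x$ using an objective function given by a point $p$ of the disjunctive hull. Its feasible set is the same for every $p$, so one may hope to collect many cuts by moving that point. We show that obtaining even a second facet is hard. Given that the Gomory cut defines a facet of the hull, it is NP-complete to decide whether that cut fails to be optimal for some $p$ or, equivalently, whether another facet separates $\bar x$. This holds with one binary variable, a bounded relaxation, integer data of absolute value at most 8, and a unique and nondegenerate LP optimum.

For a split on a binary variable with a full-dimensional hull, the difficulty is governed by the number $z$ of zeros in the tableau row. With $m$ inequalities, we answer the question in time $(2m)^{z+1}$ times a polynomial, and the coefficient of $z$ in the exponent is optimal under the Strong Exponential Time Hypothesis. The same method lists all separating facets with polynomial delay if every square submatrix of the constraint matrix is nonsingular. Finally, it is NP-hard to tell whether one interior point yields a cut closing almost the entire gap or all interior points together close almost none of it.

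**Keywords** cutting planes · lift-and-project · reverse polar · computational complexity

## 1 Introduction

Consider a Mixed Integer Linear Program (MILP) $\min\{c^Tx : Ax\ge b,\ x\in\{0,1\}^q\times\mathbb R_+^{n-q}\}$ with rational data. We write its Linear Program (LP) relaxation as $P=\{x:\tilde Ax\ge\tilde b\}$, where the $m$ inequalities include the bounds on the variables. If a vertex $\bar x$ of $P$ has $0<\bar x_k<1$ for some $k\le q$, then it lies outside the disjunctive hull

$$P^k=\operatorname{conv}(P_0\cup P_1),\qquad P_i=\{x\in P: x_k=i\}.$$

Lift-and-project cuts are valid inequalities for $P^k$ that $\bar x$ violates (Balas et al., 1993). We call such an inequality a *facet cut* if it defines a facet of $P^k$, and we identify inequalities that differ by a positive factor.

One cut is available from the simplex tableau. Let $J$ index the $n$ inequalities of a basis, let $s_j$ be their slacks, and let $x_k+\sum_{j\in J}\bar a_{kj}s_j=\bar a_{k0}$ be the row of $x_k$, with $0<\bar a_{k0}<1$. Then

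$$\sum_{j\in J}\max\left\{\frac{\bar a_{kj}}{\bar a_{k0}},\ \frac{-\bar a_{kj}}{1-\bar a_{k0}}\right\}s_j\ge 1 \tag{1}$$

is valid for $P^k$. We refer to (1) as the *Gomory cut*, since it is the Gomory mixed integer cut when $x_k$ is the only integer variable.

Other cuts come from optimizing over all valid inequalities with a Cut Generating Linear Program (CGLP). Serra (2020) proposed the following one, which is parameterized by a point $p\in P^k$:

$$
\begin{aligned}
\min\ \ &\alpha^Tp-\beta\\
\text{s.t.}\ \ &\alpha=\tilde A^Tu-u_0e_k=\tilde A^Tv+v_0e_k\\
&\beta=\tilde b^Tu=\tilde b^Tv+v_0\\
&\beta-\alpha^T\bar x=1,\qquad u,v,u_0,v_0\ge0.
\end{aligned}
\qquad(\text{RP-CGLP})^p_k
$$

Its optimal cuts support $P^k$ at the point where the ray from $\bar x$ to $p$ enters that set. If $P^k$ is full-dimensional, at least one of them is a facet cut. As Serra shows, the formulations of Balas and Perregaard (2002), Cadoux and Lemaréchal (2013), and Conforti and Wolsey (2019) lead to essentially the same cuts.

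What sets RP-CGLP apart is that $p$ appears only in the objective function. Serra therefore suggests generating several cuts by reoptimization, possibly using sensitivity analysis to locate a point whose optimal cuts are all new, and leaves the choice of $p$ for further study. Every facet cut is the unique optimum for some $p$, so nothing is out of reach in principle. We ask whether those points can be found efficiently.

### 1.1 Contribution

All of our results concern a split on a binary variable with $P^k$ full-dimensional.

First, we prove that the search is hard from its first step. Given that the Gomory cut is a facet cut, it is NP-complete to decide whether there is another one (Theorem 2). Unless P = NP, no polynomial-time method can even tell whether some choice of $p$ makes the Gomory cut suboptimal. The proof builds an MILP with one binary variable whose other facet cuts correspond one-to-one to the satisfying assignments of a formula. Earlier hardness results for extending a list of vertices or facets use lists that grow with the input. Here the list has one element, which is read from the optimal tableau.

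Second, we determine how the cost of that step depends on the number $z$ of indices $j\in J$ with $\bar a_{kj}=0$. For an input of length $L$, we find a point yielding a new facet cut, or prove that none exists, in time $(2m)^{z+1}L^{O(1)}$ (Corollary 2). Under the Strong Exponential Time Hypothesis, no algorithm takes time $f(z)\,m^{(1-\eta)z}L^{O(1)}$ for a constant $\eta>0$ (Theorem 4).

Third, we show that the cuts that are hard to find can be the only useful facet cuts. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish whether one interior point yields a cut closing more than $1-\eta$ of the gap or all interior points together close less than $\eta$ of it (Theorem 5). This holds even on instances whose facet cuts can be listed with polynomial delay.

### 1.2 Organization

Section 2 gives the construction and the NP-completeness result, which Section 3 compares with earlier work. Section 4 contains the algorithm and its matching lower bound. Section 5 addresses the gap closed, and Section 6 concludes.

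## 2 The Cuts Reachable by Reoptimization

Since $P^k$ is full-dimensional, both $P_0$ and $P_1$ are nonempty. They have the same recession cone, so $P^k$ is a polyhedron, and it is pointed because $x\ge0$. The bounds on $x_k$ add up to $0\ge-1$, so Farkas' lemma shows that every valid inequality has multipliers as in RP-CGLP. Hence the feasible set of RP-CGLP projects onto the reverse polar

$$R=\{\alpha:\alpha^T(x-\bar x)\ge1\ \ \forall x\in P^k\},$$

on which the objective function is $\alpha^T(p-\bar x)-1$. We identify a cut with its vector $\alpha\in R$. The next lemma restates known facts (see Serra, 2020, Section 2) in the form that we need.

**Lemma 1** *The facet cuts are the vertices of $R$. Moreover:*

1. *For every $p\in P^k$, some facet cut is optimal for $(\text{RP-CGLP})^p_k$. If $p\in\operatorname{int}(P^k)$, every optimal cut is a convex combination of facet cuts.*
2. *Given a facet cut, we can compute in polynomial time a point $p\in\operatorname{int}(P^k)$ for which it is the only optimal cut.*

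*Proof* The set $R$ is described by $\alpha^T(x-\bar x)\ge1$ for the vertices $x$ of $P^k$ and $\alpha^Td\ge0$ for its extreme rays $d$. It is nonempty because $\bar x\notin P^k$, and pointed because $P^k$ is full-dimensional. Let $F$ be the face of $P^k$ defined by $\alpha\in R$. If $F=\emptyset$, the constraints active at $\alpha$ have normals orthogonal to $\alpha$, so their rank is below $n$. Otherwise, their rank is $\dim F+1$, since $\bar x\notin\operatorname{aff}(F)$. Thus $\alpha$ is a vertex exactly when $F$ is a facet.

The objective function is nonnegative on $R$, so some vertex is optimal. A nonzero recession direction $g$ of $R$ satisfies $g^T(x-\bar x)\ge0$ on $P^k$, strictly so in the interior. The optimal face is therefore bounded if $p$ is interior.

For the last item, compute a point $p'$ in the relative interior of the facet by linear programming. Let $\theta$ be half of the largest $\theta'\in[0,1]$ with $p'+\theta'(p'-\bar x)\in P^k$. Then $\theta>0$, and $p=p'+\theta(p'-\bar x)$ is interior. The objective value of any $\alpha\in R$ is $(1+\theta)\alpha^T(p'-\bar x)-1\ge\theta$. Equality holds exactly when $\alpha$ is active at $p'$, which is true only for the given cut. □

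### 2.1 The Construction

Let $V$ be a finite set partitioned into nonempty blocks $V_1,\dots,V_r$, and let $C_1,\dots,C_h\subseteq V$. A *selection* is a set $S\subseteq V$ with exactly one element from each block. It is a *cover* if it meets every $C_j$.

We take an integer $M\ge2$ and consider two variants:

- the *basic variant*, with $K=4M$ and $\varepsilon=0$;
- the *perturbed variant*, with $K=4Mr$ and $\varepsilon=1/K$.

The second is used only in Section 5. In both, $\varepsilon K\le1$, $M\varepsilon\le 1/(4r)$, and $\varepsilon\le1/8$.

The variables are $x_1\in\{0,1\}$, $y\in\mathbb R^V_+$, $t\in\mathbb R^r_+$, and $w\in\mathbb R_+$, and we take $k=1$. We write $y(S)=\sum_{i\in S}y_i$, $Y=y(V)$, and $T=\sum_l t_l$. The MILP minimizes $x_1+Y+T+w$ subject to

$$1-2x_1\le Y\le2-2x_1 \tag{2}$$
$$t_l\ge y_i-x_1\qquad\forall l,\ \forall i\in V_l \tag{3}$$
$$w\ge M(2Y-1)+y(V\setminus C_j)\qquad\forall j \tag{4}$$
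$$w\ge M+T-Kx_1 \tag{5}$$
$$Y\ge1+\varepsilon T-3x_1 \tag{6}$$
$$M-K(1-x_1)\le w\le M+3M(1-x_1). \tag{7}$$

By (2), (5), and (7), every continuous variable is at most $K$ in the relaxation.

Let $\bar x$ have $x_1=1/2$ and all other coordinates zero. The inequalities active at $\bar x$ are the nonnegativity of $y,t,w$ and the left inequality of (2), whose slack is $s=Y+2x_1-1$. All others hold strictly, so $\bar x$ is a nondegenerate vertex. It is the unique LP optimum, because the objective function equals

$$\tfrac12+\tfrac12s+\tfrac12Y+T+w. \tag{8}$$

The tableau row is $x_1+Y/2-s/2=1/2$. It has $z=r+1$ zeros, in the columns of $t$ and $w$. The Gomory cut is $Y+s\ge1$, which we write as

$$\sigma\ge0,\qquad\text{where }\sigma:=x_1+Y-1.$$

We can describe the hull completely.

**Lemma 2** *In both variants, $P^k$ is full-dimensional and is described by*

$$x_1\ge0,\quad y\ge0,\quad Y\le2(1-x_1),\quad w\le M+3M(1-x_1),\quad t_l\ge y_i\ \ \forall l,\ \forall i\in V_l \tag{9}$$
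$$w\ge M+2M\sigma+y(V\setminus C_j)\qquad\forall j \tag{10}$$
$$w\ge M+T-Kx_1,\qquad\sigma\ge\varepsilon(T-Kx_1) \tag{11}$$

*together with the following two inequalities for every selection $S$:*

$$\sigma\ge\varepsilon\,y(S) \tag{$G_S$}$$
$$w\ge M+y(S). \tag{$H_S$}$$

*Proof* Let $Q$ be the set described. By (9), $0\le x_1\le1$ on $Q$.

For $x_1=0$, both the MILP constraints and (9)–(11) reduce to

$$y\ge0,\quad t_l\ge y_i\ \ \forall l,\ \forall i\in V_l,\quad 1+\varepsilon T\le Y\le2,\quad M+T\le w\le4M,\quad\text{and (4)}.$$

These imply $(G_S)$ and $(H_S)$, since $T\ge y(S)$. For $x_1=1$, both the MILP constraints and the description of $Q$ reduce to

$$y=0,\quad w=M,\quad t\ge0,\quad T\le K. \tag{12}$$

Hence the slices of $Q$ at $x_1=0$ and $x_1=1$ are $P_0$ and $P_1$, and $P^k\subseteq Q$.

Now take $(x_1,y,t,w)\in Q$ with $0<x_1<1$. Let $\mu_l=\max_{i\in V_l}y_i$, so that $\mu\le t$ and $\sum_l\mu_l=\max_Sy(S)$. The number

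$$\tau=\max\Big\{\sum_l\mu_l,\ T-Kx_1\Big\}$$

lies between $\sum_l\mu_l$ and $T$. We can thus choose $t'$ with $\mu\le t'\le t$ and $\sum_lt'_l=\tau$. By (11) and the inequalities $(G_S)$ and $(H_S)$,

$$w-M\ge\tau\qquad\text{and}\qquad\sigma\ge\varepsilon\tau. \tag{13}$$

With $\lambda=1-x_1$, our point equals $\lambda a^0+x_1a^1$, where

$$a^0=\Big(0,\ \frac y\lambda,\ \frac{t'}\lambda,\ M+\frac{w-M}\lambda\Big),\qquad a^1=\Big(1,\ 0,\ \frac{t-t'}{x_1},\ M\Big).$$

The point $a^1$ satisfies (12) because $T-\tau\le Kx_1$. At $a^0$, the expression $x_1+Y-1$ takes the value $\sigma/\lambda$. Therefore $a^0$ satisfies (9) and (10), by dividing those inequalities by $\lambda$ and using $t'\ge\mu$, and it satisfies (11) by (13). Hence $a^0\in P_0$, $a^1\in P_1$, and $Q=P^k$.

Finally, take $x_1=1/2$, all $y_i$ equal with $Y=3/4$, each $t_l$ slightly above that common value so that $T<1$, and $w=2M$. This point satisfies every inequality strictly, so $P^k$ is full-dimensional. □

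Every $(H_S)$ is valid and separates $\bar x$, whether or not $S$ is a cover. The sets $C_j$ only determine which of these inequalities define facets.

**Theorem 1** *In the basic variant, the facet cuts are the Gomory cut and the inequalities $(H_S)$ for the covers $S$. In the perturbed variant, they are the inequalities $(G_S)$ for all selections $S$ and $(H_S)$ for the covers $S$.*

*Proof* At $\bar x$ we have $\sigma=-1/2$. Thus $\bar x$ satisfies (9), (10), and the first inequality of (11). In the perturbed variant, it also satisfies the second inequality of (11), with equality. In the basic variant, that inequality and all $(G_S)$ are copies of the Gomory cut, of which we keep one.

If $S\cap C_j=\emptyset$ for some $j$, then $(H_S)$ follows from (10), $y\ge0$, and $(G_S)$:

$$w\ge M+2M\sigma+y(V\setminus C_j)\ge M+y(S).$$

We can therefore drop all such $(H_S)$ from the description. Since every facet of a full-dimensional polyhedron appears in each of its descriptions, there are no facet cuts besides those listed.

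It remains to give, for each listed inequality, a point that violates it and satisfies all the others. For the Gomory cut in the basic variant, $(1/2,0,0,M)$ is such a point.

For the rest, fix a selection $S$ and let $\rho=\frac12-\frac1{2r}$. Given $\sigma'\in[0,\varepsilon/2]$ and $\omega\in[0,1]$, consider the point with

$$x_1=\tfrac12+\sigma',\qquad y_i=\tfrac1{2r}\ (i\in S),\qquad y_i=0\ (i\notin S),\qquad t_l=\tfrac1{2r}\ \ \forall l,\qquad w=M+\omega.$$

Here $Y=T=1/2$, $\sigma=\sigma'$, and $1/2\le x_1\le9/16$, so (9) and (11) hold. Moreover, $2M\sigma\le1/(4r)$, $y(S)=1/2$, and $y(S')\le\rho$ for every selection $S'\ne S$.

In the perturbed variant, let $\sigma'=\varepsilon\rho$ and $\omega=1$. Then (10) holds since $\omega\ge1/4+1/2$, and only $(G_S)$ is violated.

If $S$ is a cover, in either variant let $\sigma'=\varepsilon/2$ and $\omega=\rho+1/(4r)<1/2$. Since $S$ meets $C_j$, we have $y(V\setminus C_j)\le\rho$ for every $j$. Thus (10) holds, and only $(H_S)$ is violated. □

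### 2.2 The Second Cut

We now state the question about reoptimization as a decision problem.

> SECOND CUT. We are given an MILP, an index $k\le q$ with $P^k$ full-dimensional, and a nondegenerate vertex $\bar x$ of $P$ with $0<\bar x_k<1$ whose Gomory cut is a facet cut. Is there a point $p\in P^k$ for which the Gomory cut is not optimal for $(\text{RP-CGLP})^p_k$?

By Lemma 1, the answer is yes exactly when a second facet cut exists, and it does not change if $p$ must be interior.

**Theorem 2** *SECOND CUT is NP-complete. It remains so if there is one binary variable, the relaxation is bounded, $\bar x$ is its unique optimum, and all entries of $A$, $b$, and $c$ are integers of absolute value at most 8.*

*Proof* We can recognize a facet cut in polynomial time. Validity takes one LP per term. The face defined by a valid inequality is the convex hull of the faces that it defines in $P_0$ and $P_1$, whose affine hulls can be computed by linear programming. Each vertex of $R$ is the projection of a vertex of the feasible set of RP-CGLP, so it has polynomial encoding length. Hence the problem is in NP.

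Given a formula in conjunctive normal form on $r$ variables, let $V_l$ consist of the two literals of variable $l$, and let $C_j$ consist of the literals of clause $j$. The covers are the satisfying assignments. The basic variant with $M=2$ has the stated properties, and by Theorem 1 it has a second facet cut exactly when the formula is satisfiable. □

**Corollary 1** *On the instances of Theorem 2, counting the facet cuts is #P-hard. Unless NP = RP, no polynomial-time algorithm distinguishes the instances with exactly one facet cut from those with exactly two.*

*Proof* In the reduction, the number of facet cuts is one plus the number of satisfying assignments. Counting these assignments is #P-hard (Valiant, 1979). Distinguishing none from exactly one in polynomial time implies NP = RP (Valiant and Vazirani, 1986). □

With one binary variable, $P^k$ is also the lift-and-project closure, the split closure, and the convex hull of the MILP. The hardness thus applies to a second separating facet of any of these sets, regardless of how cuts are generated.

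It also applies to $P^k$ for pure 0–1 programs, with larger but still constant coefficients. Dividing the continuous variables by 8 places the relaxation in the unit cube, and declaring them binary changes neither $P^k$ nor (1).

## 3 Neighboring Problems and Related Work

By Lemma 1, SECOND CUT asks whether a certain polyhedron has a second vertex. This allows a direct comparison with the literature on enumeration.

### 3.1 Extending a List of Vertices or Facets

Khachiyan et al. (2008) prove that it is NP-complete to decide whether a given list omits a vertex of a polyhedron described by inequalities. Tiwary (2008) proves analogous results for the facets of the Minkowski sum and of the convex hull of two polytopes described by inequalities. In both works, the list grows with the instance.

The closest result with a list of length one is due to Angulo et al. (2015, Theorem 9). They construct polytopes with compact extended formulations for which optimizing over all vertices but one is NP-hard. There, other vertices are easy to find and the difficulty lies in choosing the best.

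Indeed, the existence of a second vertex is easy to decide in each of two situations. For a polytope with a given extended formulation, it suffices to test whether the polytope is a single point. For a pointed polyhedron described by inequalities, it suffices to test whether an inequality that is slack at the known vertex is active elsewhere. The reverse polar escapes both tests, because it is unbounded and is given as a projection.

Cadoux and Lemaréchal (2013) raised a concern about that unboundedness, and Serra (2020) showed that it does not prevent finding one cut. Theorem 2 shows that it matters for the next one.

Deciding whether $R$ equals its tangent cone at a vertex is a containment problem. Our reduction is in the spirit of the hardness results for polyhedral containment of Freund and Orlin (1985). What is specific here is that a hard containment arises from one split, at a nondegenerate optimum, with the Gomory cut as the known vertex.

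### 3.2 Generating Multiple Cuts

Balas (1997) derives several cuts from alternative CGLP optima, and Balas and Kazachkov (2022) do so by varying the objective function of an LP built from points and rays. Qu and Lee (2024) compute all facets of a disjunctive hull in polynomial time when the dimension of the terms is fixed.

Fukuda et al. (2001) enumerate the facets of the convex hull of a union of polytopes in output-polynomial time under a general position assumption. Our algorithm follows the same established idea of moving between adjacent facets. It also uses the fact that eliminating few variables creates few inequalities, which Conforti et al. (2020) exploit for lower bounds on formulations of disjunctive hulls. We add a measure of degeneracy that the tableau bounds, and we show that the resulting exponent is conditionally optimal.

## 4 Finding the Next Cut from the Simplex Tableau

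We return to a general MILP with $P^k$ full-dimensional. Consider a facet cut with facet $F$, and let $F_i=F\cap P_i$, so that $F=\operatorname{conv}(F_0\cup F_1)$. Both $F_0$ and $F_1$ are nonempty. Otherwise $F$ would be defined by a bound on $x_k$, which $\bar x$ satisfies.

Let $D_i$ be the linear space parallel to $\operatorname{aff}(F_i)$. We define the *overlap* of the cut as

$$\delta=\dim(D_0\cap D_1).$$

It counts the degrees of freedom in splitting a point of $F$ between the two terms.

**Lemma 3** *If a facet cut has the form (1) for a row with $z$ zeros, then its overlap is at most $z$. If every square submatrix of $A$ is nonsingular, then every facet cut has overlap 0.*

*Proof* On $P_0$ we have $\sum_{j\in J}(\bar a_{kj}/\bar a_{k0})s_j=1$. Subtracting this from (1) shows that $s_j=0$ on $F_0$ whenever $\bar a_{kj}<0$. Likewise, $s_j=0$ on $F_1$ whenever $\bar a_{kj}>0$. Hence $D_0\cap D_1$ is orthogonal to $n-z$ linearly independent rows of $\tilde A$.

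For the second claim, let $\alpha^Tx\ge\beta$ be a facet cut. Duality on each term gives identities of affine functions

$$\alpha^Tx-\beta=\sum_iu_is_i+\gamma_0x_k=\sum_iv_is_i+\gamma_1(1-x_k).$$

Here $u,v\ge0$, the scalars $\gamma_0,\gamma_1$ are free, and the sums range over the inequalities other than the bounds on $x_k$. Those used by $u$ are active on $F_0$, and those used by $v$ are active on $F_1$. In particular, neither vector uses both bounds of a variable. Let $I$ be the set of rows of $A$ used by $u$ or $v$, and let $B$ be the set of variables with a bound used by $u$ or $v$. Let $A'$ be the submatrix of $A$ with rows $I$ and the columns outside $B\cup\{k\}$.

Suppose that $A'$ has fewer rows than columns. Its rows are then linearly independent, so comparing coefficients on its columns gives $u=v$ on $I$. Comparing coefficients on $B$ then gives $u=v$ everywhere. Hence $\gamma_0=\gamma_1=0$ and the cut is valid for $P$, contradicting that it separates $\bar x$.

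Thus $A'$ has at least as many rows as columns, and so it has full column rank. Any $d\in D_0\cap D_1$ vanishes on $B\cup\{k\}$ and is orthogonal to the rows in $I$, which gives $d=0$. □

**Theorem 3** *Given a facet cut with overlap $\delta$, we can compute in time $(2m)^{\delta+1}L^{O(1)}$ a set of other facet cuts that includes all vertices adjacent to it in $R$.*

*Proof* Let $\alpha\in R$ be the cut, with facet $F$ and hyperplane $H=\{x:\alpha^T(x-\bar x)=1\}$. We first describe $F$ using only $\delta$ additional variables.

Let $W_i$ be the linear span of $\{(x,1):x\in F_i\}$, which is computable in polynomial time. A vector $(x,\lambda)$ has $x_k=0$ if it lies in $W_0$, and $x_k=\lambda$ if it lies in $W_1$. Hence $W_0\cap W_1=(D_0\cap D_1)\times\{0\}$ has dimension $\delta$. Moreover, $(x,1)\in W_0+W_1$ for all $x\in H$, since $H=\operatorname{aff}(F_0\cup F_1)$.

We claim that $x\in H$ lies in $F$ if and only if

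$$(x,1)=(x^0,\lambda_0)+(x^1,\lambda_1),\qquad(x^i,\lambda_i)\in W_i,\qquad\tilde Ax^i\ge\lambda_i\tilde b\quad(i=0,1) \tag{14}$$

has a solution. Necessity follows from $F=\operatorname{conv}(F_0\cup F_1)$. For sufficiency, the bounds on $x_k$ give $\lambda_i\ge0$. If $\lambda_i>0$, then $x^i/\lambda_i\in P_i$. If $\lambda_i=0$, then $x^i$ lies in the common recession cone of the terms. In all cases, $x\in P^k\cap H=F$.

By linear algebra, the decompositions of $(x,1)$ in $W_0+W_1$ consist of one that depends linearly on $(x,1)$, modified by moving a vector of $W_0\cap W_1$ from one part to the other. So (14) takes the form

$$E\binom x1+N\zeta\ge0\quad\text{for some }\zeta\in\mathbb R^\delta,$$

with $2m$ rows. By Farkas' lemma, $F$ is described within $H$ by the inequalities $\pi^TE\binom x1\ge0$, where $\pi$ ranges over the extreme rays of $\{\pi\ge0:\pi^TN=0\}$. Each such ray is determined by its support, which has at most $\delta+1$ elements. We find them all by examining at most $(2m)^{\delta+1}$ supports. Using the equation of $H$ to absorb constant terms, we obtain a set $\Gamma$ of at most $(2m)^{\delta+1}$ vectors, each of polynomial encoding length, with

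$$F=\{x\in H:g^T(x-\bar x)\ge0\ \ \forall g\in\Gamma\}.$$

By the description of $R$ in the proof of Lemma 1, its cone of feasible directions at $\alpha$ is $\{g:g^T(x-\bar x)\ge0\ \forall x\in F\}$. For $g$ in this cone, Farkas' lemma gives an identity

$$g^T(x-\bar x)=\sum_{g'\in\Gamma}\theta_{g'}\,g'^T(x-\bar x)+\theta_0+\theta_1\big(\alpha^T(x-\bar x)-1\big)$$

with $\theta_{g'},\theta_0\ge0$. Setting $x=\bar x$ yields $\theta_1=\theta_0$. Thus the cone is generated by $\Gamma\cup\{\alpha\}$, and every edge of $R$ at $\alpha$ has one of these directions. Since $\alpha$ is a recession direction of $R$, every bounded edge has its direction in $\Gamma$.

For each $g\in\Gamma$, we solve $\max\{\theta:\alpha+\theta g\in R\}$ as an LP over the feasible set of RP-CGLP. If the optimal value $\theta$ is finite and positive, we keep $\alpha+\theta g$ provided that it passes the facet test from the proof of Theorem 2. This takes polynomial time for each $g$ and finds every adjacent vertex. □

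**Corollary 2** *SECOND CUT can be solved in time $(2m)^{z+1}L^{O(1)}$. If the answer is yes, we also obtain an interior point $p$ whose only optimal cut is a new facet cut.*

*Proof* The graph formed by the vertices and bounded edges of a pointed polyhedron is connected. Hence $R$ has a second vertex exactly when the Gomory cut has a neighbor. Apply Lemma 3, Theorem 3, and Lemma 1. □

**Corollary 3** *If all facet cuts have overlap at most $\delta$, then we can list them with delay $(2m)^{\delta+1}L^{O(1)}$, each with an interior point for which it is the only optimal cut. The delay is polynomial if every square submatrix of $A$ is nonsingular.*

*Proof* Solve RP-CGLP for an interior point and minimize $\alpha$ lexicographically over the optimal face of $R$, which is bounded. This gives a first vertex. Then search the graph of $R$ using Theorem 3. Keep the discovered cuts in a balanced search tree, and output each one when it is expanded. The last claim follows from Lemma 3. □

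A dense tableau row therefore makes the second cut easy. We now show that each zero costs essentially a factor of $m$ in the worst case.

The Strong Exponential Time Hypothesis (SETH) asserts that, for every $\eta>0$, there is a $\kappa$ such that $\kappa$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$ (Impagliazzo and Paturi, 2001). We combine Theorem 1 with the grouping of variables that Pătraşcu and Williams (2010) use for dominating sets.

**Theorem 4** *Under SETH, there are no constants $\eta\in(0,1)$ and $a>0$ and no function $f$ such that SECOND CUT can be solved in time $f(z)\,m^{(1-\eta)z}L^a$. This holds under the restrictions of Theorem 2.*

*Proof* Suppose that such an algorithm exists. Fix $r$ so large that

$$\max\{3,\ (1-\eta)(r+1)+2a\}\le(1-\eta/2)\,r.$$

For any fixed $\kappa$, take a $\kappa$-SAT formula with $\nu$ variables and hence $O(\nu^\kappa)$ distinct clauses. Divide the variables into $r$ groups of size at most $\lceil\nu/r\rceil$. Let $V_l$ be the set of truth assignments to group $l$, and let $C_j$ be the set of those partial assignments that make some literal of clause $j$ true. The covers are again the satisfying assignments.

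The basic variant with $M=2$ has $z=r+1$, $m,n=O(2^{\nu/r})$, and $L=O(2^{2\nu/r})$. It can be built in time $O(2^{3\nu/r})$. By Theorem 1 and the choice of $r$, we decide satisfiability in time $O(2^{(1-\eta/2)\nu})$. Since $\eta$ does not depend on $\kappa$, this contradicts SETH. □

## 5 Limits to Parameterizing the Cut Generator

Missing a facet cut would be of little concern if it were no better than the one at hand. One might also hope that the difficulty disappears once the overlaps are zero, since Corollary 3 then produces new cuts quickly. The perturbed variant rules out both possibilities.

The *gap closed* by a set of cuts is the increase in the LP bound after adding them, divided by the difference between the MILP and LP optimal values.

**Theorem 5** *For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish between the following cases:*

1. *For some $p\in\operatorname{int}(P^k)$, the only optimal cut of $(\text{RP-CGLP})^p_k$ closes more than $1-\eta$ of the gap.*
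2. *The optimal cuts for all $p\in\operatorname{int}(P^k)$ together close less than $\eta$ of the gap.*

*This holds with one binary variable, with $\bar x$ the unique and nondegenerate LP optimum, and with all facet cuts having overlap 0.*

*Proof* Encode a formula as in Theorem 2, now using the perturbed variant with $M=\lceil2/\eta\rceil$. The LP optimal value is $1/2$. By $(G_S)$ and $(H_S)$, every feasible solution has $x_1+Y\ge1$ and $w\ge M$. The MILP optimal value is therefore $M+1$, attained at $(1,0,0,M)$.

If the formula is satisfiable, take a cover $S$. By Theorem 1 and Lemma 1, $(H_S)$ is the only optimal cut for some interior point. Adding it forces $w\ge M$, so the LP bound becomes at least $M+1/2$ by (8). The gap closed is at least $M/(M+1/2)>1-\eta$.

If the formula is unsatisfiable, every cut that is optimal for an interior point is implied by the inequalities $(G_S)$. Fix $i\in V_1$ and consider the point with

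$$x_1=\tfrac12,\qquad y_i=\tfrac12+\varepsilon,\qquad t_1=\varepsilon,\qquad w=\tfrac54,$$

and all other coordinates zero. It satisfies (4), whose right-hand side is at most $2M\varepsilon+\frac12+\varepsilon\le\frac98$. Substitution verifies (2), (3), and (5)–(7). It also satisfies every $(G_S)$, because $\sigma=\varepsilon$ and $y(S)\le1$. Its objective value is $\frac94+2\varepsilon\le\frac52$, so the gap closed is at most $2/(M+1/2)<\eta$.

It remains to check the overlaps. On $P_0$ we have $\sigma\ge\varepsilon T\ge\varepsilon y(S)$ and $w-M\ge T\ge y(S)$. If $(G_S)$ or $(H_S)$ is active at a point of $P_0$, then $T=y(S)$ there, and hence $t_l=y(S\cap V_l)$ for every $l$. So a direction in $D_0$ that leaves $y$ unchanged also leaves $t$ unchanged. By (12), a direction in $D_1$ changes only $t$. Therefore $D_0\cap D_1=\{0\}$. □

In these instances, the perturbation breaks the Gomory facet into the $2^r$ facets $(G_S)$, whose coefficients differ from those of the Gomory cut by at most $\varepsilon$. Such cuts can be listed quickly, while it remains NP-hard to decide whether any other facet cut exists.

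The restriction to interior points matters in Theorem 5. The inequality $w\ge M$ is always valid and closes almost the entire gap. It is one of the optimal cuts for the boundary point $(1,0,0,M)$, but it does not define a facet. Interior points are those for which RP-CGLP guarantees a combination of separating facets, and the theorem shows what that guarantee can cost in one round of cuts.

## 6 Conclusion

For a split with a full-dimensional hull, RP-CGLP gives one facet cut in polynomial time, and every other facet cut is a change of objective function away. We have shown that, unless P = NP, this guarantee cannot be extended from one facet to two. The obstacle is present with a single binary variable, where the MILP itself is solved by two LPs.

What can be guaranteed depends on the tableau. If the row that yields a facet cut has a bounded number of zeros, then a point yielding another facet cut can be found in polynomial time whenever one exists. Under SETH, the exponent of our method grows with that number at the best possible rate.

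These are worst-case results, and they do not conflict with the gains that Serra (2020) reports for heuristic choices of $p$. We leave open whether a second facet cut can be found efficiently for structured relaxations, such as those of set covering and set packing.
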